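# Marginal Likelihoods from Vectorized Likelihood Flow Maps: A Distribution-Free Area Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood flow maps return a sample and its log-density in a few network evaluations. SCALLOP trains such a map to predict one log-density change per coordinate, and then uses only the sum. We ask what the partial sums compute. For the exact flow-matching velocity, we prove that the sum over any set of coordinates is the marginal log-likelihood of those coordinates, with mean absolute error $\widetilde O(I+\sqrt I)$. Here $I$ is the mutual information between the set and its complement. The bound holds for every data distribution with a finite second moment, needs no control of the velocity Jacobian, and does not depend on the ambient dimension. Up to logarithms, no additive decomposition of the log-likelihood has a better guarantee. For Gibbs distributions with bounded interactions, the error is governed by the boundary of the set, at every temperature. For a weakly coupled fragment, the partial sums give importance weights whose accuracy does not degrade with system size.

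## 1 Introduction

Boltzmann generators use the likelihood of a whole configuration to reweight samples (Noé et al., 2019). Many questions, however, concern only a fragment, such as one molecule in a box, one domain of a protein, or one region of an image. The likelihood of a fragment is an integral over all remaining coordinates, and the change-of-variables formula does not provide it.

**Current Approaches and Limitations.** Continuous flows compute the joint likelihood by integrating a divergence (Chen et al., 2018). F2D2 (Ai et al., 2026) distills this integral into a few steps, and StAD (Jagwani et al., 2026) learns the integrand. SCALLOP (OuYang et al., 2026) learns each diagonal entry of the velocity Jacobian separately. That paper introduces the vector output as a training device, and its likelihood guarantees concern the sum.

Coordinatewise identities are known for averaged quantities, such as entropies (Shenfeld, 2023; Aharoni and Pfister, 2026) and denoising errors averaged over fresh noise (Kong et al., 2024). A flow map instead integrates along one deterministic trajectory, where there is no fresh noise to average over. Nor can one assume a moderate Lipschitz constant. For some data, almost all trajectories pass through points where the normalized Jacobian has norm of the order of the dimension (Gao and Jiao, 2026).

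**Contributions.** We give what is, to our knowledge, the first per-sample guarantee for the partial sums of a vectorized flow likelihood.

- We prove that partial sums are marginal log-likelihoods up to an error controlled by mutual information, for arbitrary data (Theorem 2).
- We show that this error is unavoidable up to logarithms (Proposition 3).
- We treat approximate teachers. Under SCALLOP's vectorized objective, an independent fragment receives its exact log-likelihood whatever the teacher's error (Proposition 4).
- We derive an area law for Gibbs distributions and a guarantee for local reweighting (Corollaries 5 and 6).

## 2 Background

**Flows and Their Likelihoods.** Let $x_0\sim\mathcal N(0,\mathrm{Id})$ and $x_1\sim p_1$ be independent in $\mathbb R^d$, with $\mathbb E\|x_1\|^2<\infty$. Let $p_t$ be the density of $x_t=(1-t)x_0+tx_1$. The marginal velocity is $v_t(x)=\mathbb E[x_1-x_0\mid x_t=x]$ (Lipman et al., 2023).

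Fix a terminal time $T\in(0,1)$. For $x\sim p_T$, let $(\phi_t)_{t\le T}$ solve $\dot\phi_t=v_t(\phi_t)$ with $\phi_T=x$. Then $\phi_t\sim p_t$ and

$$\log p_T(x)=\log p_0(\phi_0)-\int_0^T\nabla\cdot v_t(\phi_t)\,dt .$$

**Vectorized Likelihood Flow Maps.** Given a teacher velocity $\hat v$, vectorized conditional divergence matching (CDM-v) regresses a head $D_t:\mathbb R^d\to\mathbb R^d$ on

$$\frac{\mathbf 1_d-x_0\odot\big(\hat v_t(x_t)-(x_1-x_0)\big)}{1-t}. \tag{1}$$

When $\hat v=v$, the optimal head is $-\operatorname{diag}(\nabla v_t)$ (OuYang et al., 2026). Self-distillation then learns the integral of this vector along trajectories.

**Fragments.** Superscripts denote coordinates. A fragment is a nonempty set $S\subsetneq\{1,\dots,d\}$, and $p_t^S$ is the marginal density of $x_t^S$. We write

$$k=|S|,\qquad n=k+\frac{T^2}{(1-T)^2}\,\mathbb E\|x_1^S\|^2,\qquad I=I(x_T^S;x_T^{S^c}).$$

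The quantity $n$ enters our results only through logarithms. By data processing, $I\le I(x_1^S;x_1^{S^c})$. The letter $C$ denotes absolute constants.

## 3 Marginal Likelihoods in Vectorized Flow Maps

### 3.1 What Does a Partial Sum Compute?

**Definition (Vectorized Likelihood).** With $\varphi$ the standard normal density on $\mathbb R$, set

$$\ell^i(x)=\log\varphi(\phi_0^i)-\int_0^T\partial_iv_t^i(\phi_t)\,dt,\qquad \ell^S=\sum_{i\in S}\ell^i .$$

An exact vectorized likelihood flow map returns all the $\ell^i$ at no extra cost, for any number of steps. Their total is $\log p_T(x)$. This suggests the following question:

> *Is $\ell^S(x)$ the log-likelihood of the fragment $x^S$?*

Write $\mathcal E^S(x)=\ell^S(x)-\log p_T^S(x^S)$ for the error. Let $b_t=\nabla_S\log p_t-\nabla\log p_t^S$, padded with zeros outside $S$. This field measures how much the other coordinates change the fragment's score.

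**Proposition 1 (Error Decomposition).** *We have $\mathcal E^S=G^S-N^S$, where*

$$G^S=\int_0^T\frac{1-t}{t}\,\|b_t(\phi_t)\|^2\,dt,\qquad N^S=\int_0^T\frac{1-t}{t}\,\frac{\nabla\cdot(p_tb_t)}{p_t}(\phi_t)\,dt .$$

*The mean $I_S:=\mathbb EG^S$ satisfies $I_S+I_{S^c}=I$. Moreover, $\mathbb EN^S=0$ and*

$$\|N^S\|_{L^2(p_T)}\le C\sqrt k\,\log(en/k). \tag{2}$$

The mean error is therefore the fragment's share $I_S\in[0,I]$ of the mutual information. Bound (2) still allows fluctuations of order $\sqrt k$, even when the fragment is almost independent of the rest. Our main result rules these out.

### 3.2 A Distribution-Free Area Law

**Theorem 2 (Partial Sums Are Marginal Likelihoods).** *For every $p_1$ with a finite second moment, every $T\in(0,1)$ and every fragment $S$,*

$$I_S\;\le\;\mathbb E_{x\sim p_T}\big|\ell^S(x)-\log p_T^S(x^S)\big|\;\le\;C\Big(\sqrt{I_S}\,\Lambda+I_S\,\Lambda^{3/2}\Big), \tag{3}$$

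*where $\Lambda=\log(e+n/I_S)$, and the right side is read as zero if $I_S=0$. In particular,*

$$\mathbb E|\mathcal E^S|\le C(1+I)\log^{3/2}(e+n). \tag{4}$$

The proof, in Appendix A, uses cancellation in $N^S$ over time. Such cancellation is automatic for a martingale. Here the trajectory is deterministic, and the substitute is that the flow from data to noise is a contraction once distances are measured in units of the noise.

**Remark.** Let $\iota=\log[p_T/(p_T^Sp_T^{S^c})]$. Then $\log p_T(x^S\mid x^{S^c})=\log p_T^S(x^S)+\iota$, and Pinsker's inequality gives $\mathbb E|\iota|\le I+\sqrt{2I}$. So $\ell^S$ also approximates the conditional log-likelihood, with error $\widetilde O(I+\sqrt I)$.

**Remark.** The theorem depends on the choice of velocity, and not only on the marginals. Take centered Gaussian data in $\mathbb R^2$ with a small nonzero correlation, so that $p_t=\mathcal N(0,\Sigma_t)$. Let $\Omega$ be rotation by a right angle. Adding $\theta\,\Omega\Sigma_t^{-1}x$ to $v_t$ preserves every $p_t$. It shifts $\mathbb E\ell^1$ by $\pm\theta\int_0^T(\Sigma_t^{-1})_{21}\,dt$, which is unbounded in $\theta$.

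**Proposition 3 (Optimality).** *If $a+a'=\log p_T$ for functions $a,a'$ on $\mathbb R^d$, then*

$$\mathbb E|a-\log p_T^S|+\mathbb E|a'-\log p_T^{S^c}|\;\ge\;\mathbb E|\iota|\;\ge\; I .$$

*For each $T$, there are data distributions with $I>0$ arbitrarily small and $\mathbb E|\iota|\ge c_T\sqrt I$, where $c_T>0$.*

*Proof.* The two errors add up to $\iota$, whose mean is $I$. For the second claim, let $x_1$ consist of two uniform signs with correlation $\rho\in(0,1/2]$. Then $e^\iota=1+\rho\,u(x^1)u(x^2)$ with $u(s)=\tanh(Ts/(1-T)^2)$. Hence $\mathbb E|\iota|\ge c_T\rho$. Bounding relative entropy by the $\chi^2$ divergence gives $I\le\rho^2$. ∎

Both terms in (3) are thus necessary. When $I$ is much larger than the bounds (2) for $S$ and $S^c$, Proposition 1 shows that the flow attains the lower bound $I$ with leading constant one.

### 3.3 Approximate Teachers

Let $\hat v$ be a teacher with a global flow $\hat\phi_t$ started from $p_0$, and let $\hat p_t$ be its marginals. Let $D_t$ be the population minimizer of CDM-v for this teacher. Define

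$$\hat\ell^S=\sum_{i\in S}\Big[\log\varphi(\hat\phi_0^i)+\int_0^TD_t^i(\hat\phi_t)\,dt\Big],\qquad \varepsilon_S^2=\int_0^T\frac t{1-t}\,\mathbb E_{p_t}\|\hat v_t^S-v_t^S\|^2\,dt .$$

**Proposition 4 (Partial Sums under CDM-v).** *If $x_1^S$ and $x_1^{S^c}$ are independent, then $\hat\ell^S=\log p_T^S(\hat\phi_T^S)$ for every teacher. In general, if $\hat p_t\le Mp_t$ for all $t\le T$, then*

$$\mathbb E\big|\hat\ell^S-\log p_T^S(\hat\phi_T^S)\big|\le M\Big(I_S+\varepsilon_S\sqrt{I_S}+C\sqrt k\,\log(en/k)\Big).$$

OuYang et al. (2026) show that the full sum equals $\log p_T$ for any teacher. The first statement extends their identity to independent fragments, even if the teacher wrongly couples them.

## 4 Consequences for Boltzmann Generators

**Corollary 5 (Area Law for Gibbs Distributions).** *Suppose*

$$p_1(x)\propto\exp\Big(-U(x^S)-U'(x^{S^c})-\sum_{e\in\partial S}V_e(x)\Big),$$

*where $\partial S$ indexes the interactions between $S$ and $S^c$, and $\sup V_e-\inf V_e\le\beta$ for each of them. Then*

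$$\mathbb E|\mathcal E^S|\le C\,(1+\beta|\partial S|)\log^{3/2}(e+n).$$

*Proof.* We use the standard bound on thermal mutual information (cf. Wolf et al., 2008). Let $\nu\propto e^{-U-U'}$. This is a product measure and $\log(p_1/\nu)\le\beta|\partial S|$. Hence $I\le\mathrm{KL}(p_1\|\nu)\le\beta|\partial S|$, and (4) applies. ∎

The energies $U$ and $U'$ are arbitrary apart from the moment condition, and no decay of correlations is needed. For a segment of a chain with bounded nearest-neighbor interactions, the error is polylogarithmic in $n$.

**Corollary 6 (Local Reweighting).** *Let $\pi^S$ be a density with $\pi^S\le Wp_T^S$, and let $O$ be a function of $x^S$ with $|O|\le1$. Draw $B$ independent samples from $p_T$. Let $\hat O$ be their self-normalized average with weights $\hat\omega=\min\{W,\pi^S(x^S)e^{-\ell^S(x)}\}$. Then*

$$\mathbb E\big|\hat O-\mathbb E_{\pi^S}O\big|\le2W\,\mathbb E|\mathcal E^S|+2\sqrt{W/B}.$$

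*Proof.* Put $\omega=\pi^S/p_T^S$. The map $s\mapsto\min\{W,e^s\}$ is $W$-Lipschitz, so $|\hat\omega-\omega|\le W|\mathcal E^S|$. Also $\mathbb E\omega^2\le W$. Let $a_O$ and $a_1$ be the sample means of $\hat\omega O$ and $\hat\omega$. Then

$$|\hat O-\mathbb E_{\pi^S}O|\le|a_O-\mathbb E_{\pi^S}O|+|a_1-1|,$$

and each term has mean at most $W\,\mathbb E|\mathcal E^S|+\sqrt{W/B}$. ∎

By Theorem 2, the first term vanishes as the fragment decouples. Neither term depends on the size of the remaining system. In contrast, the second moment of the global importance weight is multiplicative over independent fragments.

## 5 Discussion

The exact vector that SCALLOP is trained to predict contains an approximation to every marginal log-likelihood. The approximation is as accurate as an additive decomposition permits, up to logarithms. The fragment can be chosen after training and after sampling.

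**Limitations.** Theorem 2 concerns the exact flow, so the error of a trained model relative to $\ell^S$ must be added. Along the trajectories of an approximate teacher we prove only the weaker bound of Proposition 4, under a density-ratio assumption. We do not know whether the logarithms in (3) are necessary. Corollary 6 is informative only for weakly coupled fragments whose target marginal is available. We report no experiments.

## References

- Z. Aharoni and H. D. Pfister. Conservation laws for diffusion models. arXiv:2607.10067, 2026.
- X. Ai et al. Joint distillation for fast likelihood evaluation and sampling in flow-based models. ICLR, 2026.
- P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49, 2021.
- R. T. Q. Chen, Y. Rubanova, J. Bettencourt, and D. Duvenaud. Neural ordinary differential equations. NeurIPS, 2018.
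- D. Dier. Non-autonomous maximal regularity for forms of bounded variation. *J. Math. Anal. Appl.* 425, 2015.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23, 2013.
- Y. Gao and Y. Jiao. Distribution-free regularity bounds for diffusion models. arXiv:2612.37978, 2026.
- J. M. Horowitz and M. Esposito. Thermodynamics with continuous information flow. *Phys. Rev. X* 4, 2014.
- G. Jagwani, S. Thorp, S. Deger, and H. Peiris. StAD: Stein amortized divergence for fast likelihoods with diffusion and flow. arXiv:2605.16486, 2026.
- Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.* 354, 2012.
- B. Klartag and E. Putterman. Spectral monotonicity under Gaussian convolution. *Ann. Fac. Sci. Toulouse Math.* 32, 2023.
- X. Kong, O. Liu, H. Li, D. Yogatama, and G. Ver Steeg. Interpretable diffusion via information decomposition. ICLR, 2024.
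- X. S. Liang and R. Kleeman. Information transfer between dynamical system components. *Phys. Rev. Lett.* 95, 2005.
- Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, and M. Le. Flow matching for generative modeling. ICLR, 2023.
- V. A. Liskevich and M. A. Perelmuter. Analyticity of submarkovian semigroups. *Proc. Amer. Math. Soc.* 123, 1995.
- K. Masuki and Y. Ashida. Renormalization group flow matching for scalable local generative modeling. arXiv:2608.23696, 2026.
- F. Noé, S. Olsson, J. Köhler, and H. Wu. Boltzmann generators: Sampling equilibrium states of many-body systems with deep learning. *Science* 365, 2019.
- R. OuYang et al. Few-step Boltzmann generators via scalable likelihood flow maps. arXiv:2606.29110, 2026.
- P. Rebeschini and R. van Handel. Can local particle filters beat the curse of dimensionality? *Ann. Appl. Probab.* 25, 2015.
- Y. Shenfeld. Matrix displacement convexity along density flows. arXiv:2307.13618, 2023.
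- M. M. Wolf, F. Verstraete, M. B. Hastings, and J. I. Cirac. Area laws in quantum systems: Mutual information and correlations. *Phys. Rev. Lett.* 100, 2008.

# Appendix

**Notation and Terminology.** We measure space in units of the noise and run time from data to noise:

$$y=\frac{x}{1-t},\qquad e^{-\tau}=\frac{t}{1-t}\cdot\frac{1-T}{T},\qquad X=\frac{T}{1-T}\,x_1,\qquad Z=x_0 .$$

The interpolant becomes $Y=e^{-\tau}X+Z$, for $\tau\in[0,\infty)$. Its density is $q_\tau=f_\tau\gamma$, where $\gamma$ is the standard Gaussian density and

$$f_\tau(y)=\mathbb E\exp\big(e^{-\tau}X\cdot y-\tfrac12e^{-2\tau}\|X\|^2\big).$$

We usually omit the time index. Put

$$m=\nabla\log f=\mathbb E[e^{-\tau}X\mid Y=y],\qquad \Gamma=\nabla m=\operatorname{Cov}(Z\mid Y=y)\succeq0 .$$

Let $\bar m$ and $\bar\Gamma$ be the same objects for the fragment alone, and set $w=m^S-\bar m$. All three are padded with zeros outside $S$.

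Let $\mathcal A=\Delta-y\cdot\nabla$. Its semigroup is $P_hu(y)=\mathbb Eu(e^{-h}y+\sqrt{1-e^{-2h}}\,Z)$, which is symmetric in $L^2(\gamma)$ and satisfies $\nabla P_h=e^{-h}P_h\nabla$. We have $\partial_\tau f=\mathcal Af$. Define also

$$\operatorname{div}_qF=\nabla\cdot F+(m-y)\cdot F,\qquad \mathcal L=\operatorname{div}_q\nabla,\qquad \mathcal D=\partial_\tau-m\cdot\nabla .$$

Expectations and norms $\|\cdot\|_p$ of functions of $y$ are taken under $q_\tau$. Then

$$\mathbb E[u\operatorname{div}_qF]=-\mathbb E[\nabla u\cdot F],\qquad \frac d{d\tau}\mathbb Eu=\mathbb E\,\mathcal Du,\qquad \mathcal D+\mathcal L=\partial_\tau+\mathcal A. \tag{5}$$

Until Section A.6 we assume that $X$ is bounded. Then $m$, $w$ and their spatial derivatives are $O(e^{-\tau})$ uniformly in $y$, since they are built from posterior cumulants of $e^{-\tau}X$. This justifies the differentiations and integrations by parts below. No constant in our estimates depends on the bound on $X$.

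## A Partial Sums of the Vectorized Likelihood: Proofs

**Outline of the proof.** We test $N^S$ against a bounded function that is constant along trajectories, and split that function into scales. An evolution equation for $w$ turns each scale into a term linear in $w$ and a term quadratic in $w$. Contraction of the flow bounds the first by $C\sqrt{I_S}$. Analyticity of the semigroup bounds the second by $CI_S\sqrt\Lambda$. Only $\Lambda$ scales contribute.

### A.1 Two Evolution Equations

**Lemma A.1.** *With $\square=\partial_\tau-\mathcal A$,*

$$\square(f\Gamma)=-2f\Gamma+2f\Gamma^2,\qquad \square(fw)=-fw+2f\bar\Gamma w. \tag{6}$$

*Proof.* We use $\square f=0$, the commutation rule $\square\nabla=\nabla\square-\nabla$, and the product rule

$$\square(ab)=a\,\square b+b\,\square a-2\nabla a\cdot\nabla b .$$

Since $\square\log f=\|m\|^2$, we have $\square m=-m+2\Gamma m$, and likewise for $\bar m$.

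For the first equation, write $f\Gamma=\nabla^2f-\nabla f\,m^\top$. We have $\square\nabla^2f=-2\nabla^2f$ and

$$\square(\nabla f\,m^\top)=-2fmm^\top+2fmm^\top\Gamma-2(\nabla^2f)\Gamma=-2fmm^\top-2f\Gamma^2 .$$

For the second, write $fw=\nabla_Sf-f\bar m$. We have $\square\nabla_Sf=-\nabla_Sf$ and

$$\square(f\bar m)=f(-\bar m+2\bar\Gamma\bar m)-2f\bar\Gamma m=-f\bar m-2f\bar\Gamma w .$$

Subtracting proves both equations. ∎

Let $c(\tau)=\mathbb E\operatorname{tr}\bar\Gamma$. The matrix $\bar\Gamma$ is the posterior covariance of both $Z^S$ and $e^{-\tau}X^S$, so $c(\tau)\le\min\{k,e^{-2\tau}n\}$. Applying the first equation of (6) to the fragment, taking the trace and integrating gives

$$\mathbb E\|\bar\Gamma\|_F^2=c+\tfrac12c',\qquad \int_0^\infty\mathbb E\|\bar\Gamma\|_F^2\,d\tau\le\frac n2. \tag{7}$$

We also have $\bar m=\mathbb E[m^S\mid Y^S]$ and $w=\mathbb E[Z^S\mid Y^S]-\mathbb E[Z^S\mid Y]$. These give the first two bounds below, and interpolation between them gives the third:

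$$\|w\|_2\le e^{-\tau}\sqrt n,\qquad \|w\|_6\le C\sqrt n,\qquad \|w\|_4^2\le Cn\,e^{-\tau/2}. \tag{8}$$

### A.2 Proofs of Propositions 1 and 4

**The decomposition.** In the new variables, trajectories solve $\dot y_\tau=-m(y_\tau)$ and converge to $y_\infty=\phi_0$. Moreover,

$$\frac{d\tau}{dt}=-\frac1{t(1-t)},\qquad \partial_iv_t^i=\frac{\Gamma_{ii}}{t(1-t)}-\frac1{1-t},\qquad w=(1-t)b_t .$$

The terms in $\log(1-T)$ cancel between $\ell^S$ and $\log p_T^S$, which leaves

$$\mathcal E^S=\int_0^\infty\Big[\frac d{d\tau}\log q_\tau^S(y_\tau^S)-\nabla_S\cdot m^S(y_\tau)\Big]d\tau .$$

We have $\partial_\tau q^S=\nabla\cdot(q^S\bar m)$ and $\nabla\log q^S=\bar m-y^S$. The total derivative above is therefore $\nabla\cdot\bar m-w\cdot(\bar m-y)$, and

$$\mathcal E^S=\int_0^\infty\big(\|w\|^2-\operatorname{div}_qw\big)(y_\tau)\,d\tau. \tag{9}$$

The two terms are $G^S$ and $-N^S$. In particular, $I_S=\int_0^\infty\|w\|_2^2\,d\tau$, and $\mathbb EN^S=0$ by (5). Taking expectations in $\mathcal E^S+\mathcal E^{S^c}=\iota$ gives $I_S+I_{S^c}=I$.

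**The bound (2).** Let $r=e^{-\tau}X^S-\bar m(Y^S)$ and $\xi=Z^S\cdot r+\operatorname{tr}\bar\Gamma$. Up to the factor $t(1-t)$, $\xi$ is the regression noise of conditional divergence matching for the fragment alone. Since $\mathbb E[Z^S\cdot r\mid Y]=(y-m)\cdot w-\nabla_S\cdot m^S$, we have

$$\mathbb E[\xi\mid Y]=-\operatorname{div}_qw .$$

The second-order Stein formula (Bellec and Zhang, 2021) states that, for a smooth field $F$ with $F$ and $\nabla F$ in $L^2(\gamma)$,

$$\mathbb E(Z\cdot F-\nabla\cdot F)^2=\mathbb E\|F\|^2+\mathbb E\operatorname{tr}[(\nabla F)^2].$$

Given $X$, the field $r$ has Jacobian $-\bar\Gamma$ in $Z^S$. Hence $\mathbb E\xi^2=c+\mathbb E\|\bar\Gamma\|_F^2=2c+c'/2$. By Jensen's inequality, for each integer $j\ge0$,

$$\int_j^{j+1}\|\operatorname{div}_qw\|_2^2\,d\tau\le\tfrac52\min\{k,e^{-2j}n\}. \tag{10}$$

Applying Cauchy–Schwarz on each interval and summing gives

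$$\int_0^\infty\|\operatorname{div}_qw\|_2\,d\tau\le C\sqrt k\,\log(en/k). \tag{11}$$

Minkowski's inequality now yields (2), which completes the proof of Proposition 1. ∎

**Approximate teachers.** Since $\mathbb E[x_0\mid x_t]=-(1-t)\nabla\log p_t$, the conditional mean of (1) is

$$D_t=-\operatorname{diag}(\nabla v_t)+(\hat v_t-v_t)\odot\nabla\log p_t .$$

Along $\hat\phi_t$, the total derivative of $\log p_t^S$ gains the term $(\hat v_t-v_t)^S\cdot\nabla\log p_t^S$. Therefore

$$\hat\ell^S-\log p_T^S(\hat\phi_T^S)=\int_0^T\Big[\frac{1-t}t\Big(\|b_t\|^2-\frac{\nabla\cdot(p_tb_t)}{p_t}\Big)+(\hat v_t-v_t)\cdot b_t\Big](\hat\phi_t)\,dt .$$

Under independence, $b_t\equiv0$. In general, take absolute values and replace $\hat p_t$ by $Mp_t$. The first term contributes $MI_S$, and (11) bounds the second. By Cauchy–Schwarz, the third contributes at most $M\varepsilon_S\sqrt{I_S}$. This proves Proposition 4. ∎

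### A.3 Smoothing in Space and Time

Let $\mathcal B$ be the class of functions $u_\tau(y)$ with $|u|\le1$ such that $u$, $\partial_\tau u$ and all their spatial derivatives are bounded and continuous. For $\lambda\ge1$, define

$$(\mathcal R_\lambda u)_\tau=\int_0^\infty\lambda e^{-\lambda h}P_hu_{\tau+h}\,dh .$$

This operator preserves $\mathcal B$. Its square is given by the same formula with weight $\lambda^2he^{-\lambda h}$, so

$$\lambda\,\partial_\lambda\mathcal R_\lambda=\mathcal R_\lambda-\mathcal R_\lambda^2. \tag{12}$$

**Lemma A.2 (Smoothing).** *For $u\in\mathcal B$ and $p\ge2$:*

*(a) $(\mathcal D+\mathcal L)\mathcal R_\lambda u=\lambda(\mathcal R_\lambda u-u)$.*

*(b) $\|\nabla\mathcal R_\lambda u\|\le\sqrt{2\lambda}$ at every point.*

*(c) $\|\mathcal L\mathcal R_\lambda^2u\|_p\le\lambda\sqrt p$ at every time.*

*Proof.* For (a), note that $(\partial_\tau+\mathcal A)P_hu_{\tau+h}=\partial_h(P_hu_{\tau+h})$, and integrate by parts in $h$.

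For (b), Gaussian integration by parts gives $\|\nabla P_hu\|\le(e^{2h}-1)^{-1/2}\le(2h)^{-1/2}$. Integrating against $\lambda e^{-\lambda h}$ gives $\sqrt{\pi\lambda/2}\le\sqrt{2\lambda}$.

For (c), we use the following theorem (Liskevich and Perelmuter, 1995). For $1<p<\infty$, a symmetric Markov semigroup extends to an analytic semigroup of contractions on $L^p$ in the sector $|\arg h|<\theta_p$, where $\cos\theta_p=|1-2/p|$. For $p\ge2$ we have $\sin\theta_p=2\sqrt{p-1}/p\ge p^{-1/2}$. Cauchy's estimate then gives

$$\|\mathcal AP_h\|_{L^p(\gamma)\to L^p(\gamma)}\le\sqrt p/h .$$

Let $\chi=P_hu_{\tau+h}$. Since $\mathbb E[Z\mid Y]=Y-m$,

$$\mathcal L\chi=\mathbb E\big[\Delta\chi(Y)-Z\cdot\nabla\chi(Y)\mid Y\big].$$

Given $X$, the quantity inside the expectation equals $(\mathcal AP_h\tilde u)(Z)$, where $\tilde u=u_{\tau+h}(e^{-\tau-h}X+\cdot\,)$ is bounded by one. Thus $\|\mathcal L\chi\|_p\le\sqrt p/h$. Integrating against $\lambda^2he^{-\lambda h}$ proves (c). ∎

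### A.4 Test Functions Carried by the Flow

The next lemma is the key estimate. Although $\Gamma$ can be very large, its total action on a smoothed test function is bounded independently of the data and the dimension.

**Lemma A.3 (Total Contraction).** *Let $g\in\mathcal B$ satisfy $\mathcal Dg=0$. Put $\psi=\mathcal R_\lambda g$ and $\chi=\mathcal R_\lambda\psi$. Then*

$$\int_0^\infty\mathbb E[\nabla\psi\cdot\Gamma\nabla\psi]\,d\tau\le3\lambda,\qquad \int_0^\infty\mathbb E\|\Gamma\nabla\chi\|^2\,d\tau\le\tfrac32\lambda^2 .$$

*Proof.* Consider the energy

$$\mathcal F(\tau)=\mathbb E\big[\|\nabla\psi\|^2+\lambda(\psi-g)^2\big].$$

By Lemma A.2(b), $0\le\mathcal F\le6\lambda$. We have $\mathcal D\nabla\psi=\nabla\mathcal D\psi+\Gamma\nabla\psi$. Using (5), $\mathcal Dg=0$, and then Lemma A.2(a),

$$\begin{aligned}\tfrac12\mathcal F'&=\mathbb E[\nabla\psi\cdot\Gamma\nabla\psi]+\mathbb E\big[\big(-\mathcal L\psi+\lambda(\psi-g)\big)\mathcal D\psi\big]\\&=\mathbb E[\nabla\psi\cdot\Gamma\nabla\psi]+\mathbb E(\mathcal D\psi)^2 .\end{aligned}$$

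Integrating in time proves the first bound.

For the second, apply Duhamel's formula to the first equation of (6). The initial term is positive semidefinite, so for every $s\ge0$,

$$2\int_0^se^{-2h}P_h\big(f_{s-h}\Gamma_{s-h}^2\big)\,dh\preceq f_s\Gamma_s. \tag{13}$$

Also $\nabla\chi_\tau=\int_0^\infty\lambda e^{-\lambda h}e^{-h}P_h\nabla\psi_{\tau+h}\,dh$. Jensen's inequality and $e^{-\lambda h}\le1$ give, at every point,

$$\|\Gamma_\tau\nabla\chi_\tau\|^2\le\lambda\int_0^\infty e^{-2h}\operatorname{tr}\Big[\Gamma_\tau^2\,P_h\big(\nabla\psi_{\tau+h}\nabla\psi_{\tau+h}^\top\big)\Big]dh .$$

Integrate against $f_\tau\,d\gamma\,d\tau$. Move $P_h$ onto $f_\tau\Gamma_\tau^2$ by symmetry, and substitute $s=\tau+h$. By (13),

$$\int_0^\infty\mathbb E\|\Gamma\nabla\chi\|^2\,d\tau\le\frac\lambda2\int_0^\infty\mathbb E[\nabla\psi_s\cdot\Gamma_s\nabla\psi_s]\,ds\le\tfrac32\lambda^2. \qquad∎$$

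**Lemma A.4 (Integration by Parts in Time).** *Let $u\in\mathcal B$, $\chi=\mathcal R_\lambda u$ and $a\ge0$. Then*

$$\lambda\int_a^\infty\mathbb E[w\cdot\nabla(u-\chi)]\,d\tau=\mathbb E[w_a\cdot\nabla\chi_a]+2\int_a^\infty\mathbb E[w\cdot\bar\Gamma\nabla\chi]\,d\tau. \tag{14}$$

*Moreover, at every time,*

$$2\,\mathbb E[w\cdot\bar\Gamma\nabla\chi]=2\,\mathbb E[w\cdot\Gamma\nabla\chi]+\mathbb E\big[\|w\|^2\mathcal L\chi\big]. \tag{15}$$

*Proof.* Differentiate $\int fw\cdot\nabla\chi\,d\gamma$ in time. The second equation of (6), the symmetry of $\mathcal A$, and $(\mathcal A-1)\nabla=\nabla\mathcal A$ give

$$\frac d{d\tau}\mathbb E[w\cdot\nabla\chi]=\mathbb E\big[w\cdot\nabla(\partial_\tau+\mathcal A)\chi\big]+2\,\mathbb E[w\cdot\bar\Gamma\nabla\chi].$$

Insert Lemma A.2(a) and integrate over $[a,\infty)$. The boundary term at infinity vanishes by (8), which proves (14).

The Jacobian of $w$ is $\Pi_S\Gamma-\bar\Gamma$, where $\Pi_S$ is the coordinate projection. Hence $\nabla\|w\|^2=2(\Gamma-\bar\Gamma)w$. Taking the inner product with $\nabla\chi$ and using (5) proves (15). ∎

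### A.5 Proof of Theorem 2

The lower bound follows from $\mathbb E\mathcal E^S=I_S$. If $I_S=0$, then $w\equiv0$ and (9) gives $\mathcal E^S=0$. Otherwise, it suffices to bound $\mathbb E|N^S|$.

**Duality.** For each $\tau$, the map $y_\tau\mapsto y_\infty$ is a diffeomorphism whose derivatives are bounded uniformly in $\tau$. Take $g_\infty\in C_c^\infty(\mathbb R^d)$ with $|g_\infty|\le1$, and define $g_\tau(y_\tau)=g_\infty(y_\infty)$. Then $g\in\mathcal B$ and $\mathcal Dg=0$. Writing $\mathcal T(u)=\int_0^\infty\mathbb E[w\cdot\nabla u]\,d\tau$, we get from (5)

$$\mathbb E\big[N^Sg_\infty(y_\infty)\big]=-\mathcal T(g).$$

Since $N^S$ is an integrable function of $y_\infty$, the supremum of $|\mathcal T(g)|$ over such $g$ equals $\mathbb E|N^S|$.

Let $\lambda_*=e^\Lambda=e+n/I_S$. By (12),

$$\mathcal T(g)=\mathcal T(\mathcal R_1g)+\int_1^{\lambda_*}\mathcal T\big(\mathcal R_\lambda g-\mathcal R_\lambda^2g\big)\frac{d\lambda}\lambda+\mathcal T\big(g-\mathcal R_{\lambda_*}g\big). \tag{16}$$

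**The coarsest scale.** Split the time integral at $\Lambda$. Lemma A.2(b) and (8) give

$$|\mathcal T(\mathcal R_1g)|\le\sqrt2\int_0^\infty\|w\|_2\,d\tau\le\sqrt2\Big(\sqrt{I_S\Lambda}+\sqrt n\,e^{-\Lambda}\Big)\le C\sqrt{I_S\Lambda}.$$

**The finest scales.** Apply (14) with $u=g$, $a=0$ and $\lambda=\lambda_*$. Lemma A.2(b), (7) and (8) give

$$|\mathcal T(g-\mathcal R_{\lambda_*}g)|\le\sqrt{2/\lambda_*}\,\Big(\sqrt n+\sqrt{2nI_S}\Big)\le\sqrt{2I_S}+2I_S .$$

**The intermediate scales.** Fix $\lambda\in[1,\lambda_*]$, and put $\psi=\mathcal R_\lambda g$ and $\chi=\mathcal R_\lambda\psi$. Since $\int_0^\infty\|w\|_2^2\,d\tau=I_S$, there is a time $a\in[0,1/\lambda]$ with $\|w_a\|_2^2\le\lambda I_S$. Applying Lemma A.4 with $u=\psi$,

$$\begin{aligned}\mathcal T(\psi-\chi)={}&\int_0^a\mathbb E[w\cdot\nabla(\psi-\chi)]\,d\tau+\frac1\lambda\mathbb E[w_a\cdot\nabla\chi_a]\\&+\frac2\lambda\int_a^\infty\mathbb E[w\cdot\Gamma\nabla\chi]\,d\tau+\frac1\lambda\int_a^\infty\mathbb E\big[\|w\|^2\mathcal L\chi\big]\,d\tau .\end{aligned}$$

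By Lemma A.2(b) and Cauchy–Schwarz, the first two terms have absolute values at most $2\sqrt{2I_S}$ and $\sqrt{2I_S}$. By Lemma A.3 and Cauchy–Schwarz, the third is at most $\sqrt{6I_S}$.

For the fourth, take $p=2\Lambda\ge2$ and let $p'$ be the conjugate exponent. Apply Lemma A.2(c), interpolate $L^{p'}$ between $L^1$ and $L^2$, and use Hölder's inequality in time. The term is at most

$$\sqrt p\int_0^\infty\big\|\,\|w\|^2\big\|_{p'}\,d\tau\le\sqrt{2\Lambda}\;I_S^{1-1/\Lambda}\Big(\int_0^\infty\|w\|_4^2\,d\tau\Big)^{1/\Lambda}\le CI_S\sqrt\Lambda .$$

The last step uses (8) and $(n/I_S)^{1/\Lambda}\le e$.

Thus $|\mathcal T(\psi-\chi)|\le7\sqrt{I_S}+CI_S\sqrt\Lambda$ for every $\lambda$. Since $\int_1^{\lambda_*}d\lambda/\lambda=\Lambda$, substituting the three estimates into (16) proves (3).

If $I_S\ge1$, then $\Lambda\le\log(e+n)$. If $I_S<1$, then $\Lambda\le\log(e+n)+\log(1/I_S)$. In both cases (3) implies (4). ∎

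### A.6 Unbounded Data

Now assume only $\mathbb E\|X\|^2<\infty$. Because $\Gamma\succeq0$, trajectories satisfy $\frac d{d\tau}\|y_\tau\|\le\|m_\tau(0)\|$, so they exist for all $\tau\ge0$.

Let a superscript $R$ denote the data conditioned on $\|X\|\le R$, and let $R\to\infty$. Then $f^R$ and its spatial derivatives converge locally uniformly in $(\tau,y)$, and $q_\tau^R\to q_\tau$ in total variation. Trajectories therefore converge on bounded time intervals, and the limiting flow transports $q_0$ to $q_\tau$.

Both $\mathbb E\|m\|$ and $\mathbb E\operatorname{tr}\Gamma$ are integrable in time, so $y_\infty$ and the $\ell^i$ exist almost surely. Estimate (10) passes to the limit by Fatou's lemma. The computations leading to (9) and to Propositions 1 and 4 then apply unchanged.

Finally, $n^R\to n$. The bounds in (8) give uniform integrability in space and domination in time, so $I_S^R\to I_S$. For each integer $j$, the integrals $\int_0^j\operatorname{div}_qw\,d\tau$ along trajectories converge pointwise. By (10), the remaining tails have $L^2$ norm $O(\sqrt n\,e^{-j})$, uniformly for large $R$. Fatou's lemma, followed by $j\to\infty$, proves Theorem 2 in general. ∎

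## B Expanded Discussion of Related Works

**Coordinatewise Information.** The closest earlier work is that of Kong et al. (2024), who decompose diffusion log-likelihoods and pointwise information over pixels. Their terms are expectations over independent noisings of the sample, whereas ours are the outputs of a deterministic flow map. The averaged identity $I_S+I_{S^c}=I$ is an instance of the information-flow balance of Horowitz and Esposito (2014). Liang and Kleeman (2005) already compare a marginal entropy rate with the mean of a partial divergence. Our contribution is the control of the error for individual samples.

**Locality.** Masuki and Ashida (2026) approximate the velocity of a renormalization-group flow by a local one, under locality assumptions on the data. Rebeschini and van Handel (2015) localize particle-filter weights using decay of correlations. Theorem 2 assumes no spatial structure.

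**Analytic Tools.** The flow in Appendix A is the heat-flow transport of Kim and Milman (2012). Klartag and Putterman (2023) use its monotonicity to compare Dirichlet forms for log-concave measures. The first equation of (6) is the covariance equation of stochastic localization (Eldan, 2013). The energy $\mathcal F$ adapts a standard estimate for parabolic equations with monotone time-dependent forms (see Dier, 2015). The new step is to combine these tools, scale by scale, to obtain cancellation along deterministic trajectories for arbitrary data.
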